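# A short convergence proof for the generalized Fischer–Burmeister smoothing Newton method for MCPs with a uniform P-function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, direct convergence proof for the smoothing Newton method of Chen, Pan and Lin (2010), which uses the $p$-norm Fischer–Burmeister function ($p>1$), for mixed complementarity problems with a continuously differentiable uniform $P$-function. The method converges superlinearly to the unique solution whenever its first line search terminates, and a small initial smoothing parameter guarantees that it does. If the Jacobian is Lipschitz near the solution, the order is at least $\min\{p,2\}$. The published theorem has no condition on the first line search and asserts order two for every $p>1$. One-dimensional examples show that both corrections are necessary.

*Keywords:* Mixed complementarity problem; Generalized FB function; Jacobian consistency; Order of convergence

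## 1. Introduction

The mixed complementarity problem (MCP) is a common form for nonlinear equations, nonlinear complementarity problems and box constrained variational inequalities; see [1]. Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let $-\infty\le l_i<u_i\le+\infty$ for $i=1,\dots,n$. The problem asks for $x\in\mathbb R^n$ with $l\le x\le u$ such that, for each $i$,

$$
x_i=l_i\Rightarrow F_i(x)\ge0,\qquad l_i<x_i<u_i\Rightarrow F_i(x)=0,\qquad x_i=u_i\Rightarrow F_i(x)\le0. \tag{1}
$$

One can turn (1) into a nonsmooth equation $\Phi(x)=0$ by means of

$$
\phi(a,b):=\|(a,b)\|_p-a-b,\qquad 1<p<\infty. \tag{2}
$$

For $p=2$ this is the Fischer–Burmeister (FB) function [2]. Its nested use for two-sided bounds is due to Billups [3], and its smoothing to Kanzow [4]. General $p$ is studied in [5]. Chen, Qi and Sun [6] introduced a Newton method that smooths the Jacobian but keeps the nonsmooth residual, and Kanzow and Pieper [7] developed it for the FB function.

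Chen, Pan and Lin [8] applied this method to (1) with the function (2). Their Theorem 4.1 states that, for a uniform $P$-function, the method is well defined and converges superlinearly, and quadratically if $F'$ is Lipschitz near the solution. They establish Jacobian consistency by a case analysis over index sets, prove nonsingularity through $P_0$-matrices, bound the level sets, and refer to [6] for the rest. The local theory in [6] further requires semismoothness of $\Phi$ and nonsingularity of every matrix in its C-subdifferential at the solution.

In this paper we give a complete proof that uses no result of [6] or [8]. Apart from calculus, it needs only Clarke's formula (3) for the generalized gradient. There are three simplifications.

- One scalar formula covers all types of bounds, so no index sets appear.
- One bi-Lipschitz estimate, uniform in the smoothing parameter, gives uniqueness, an error bound and bounded inverses for the Newton matrices. It replaces both the $P_0$-matrix theory and the nonsingularity analysis of generalized Jacobians.
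- Jacobian consistency follows from symmetry: at a kink, the limit of the smoothed gradients is the midpoint of two limits of ordinary gradients.

The statement in [8] is false as printed in two respects, and our Theorem 4.1 departs from it accordingly. First, with the printed initial smoothing parameter the first line search may never end. We show that this is the only possible breakdown, and that scaling the parameter by the initial residual, as in [6], prevents it. Second, for $1<p<2$ the order that can be guaranteed is $p$ rather than $2$.

Several ideas are borrowed. The division of the iterations into those that update the smoothing parameter and those that do not, and the outline of Section 4, come from [6]. The local Newton estimate follows Qi and Sun [9]. Deriving error bounds from the uniform $P$-property is standard (see, e.g., [10]), and our level set bound is a direct form of the truncation argument in [8,11]. For a general approach to gradient consistency through epi-convergence, see [12].

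Section 2 collects background, and Section 3 proves the estimates for the smoothing function. Section 4 contains the algorithm and the theorem, and Section 5 the counterexamples. Throughout, $p$ is fixed and $r:=\min\{p,2\}$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $e_i$ for the $i$th unit vector. For a function of $(x,\varepsilon)$, a prime or $\nabla$ refers to $x$.

## 2. Preliminary

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and differentiable outside a set $S$ of measure zero. By [13, Theorem 2.5.1], its generalized gradient is the compact set

$$
\partial f(x)=\operatorname{conv}\Big\{\lim_{j\to\infty}\nabla f(y^j)\ :\ y^j\to x,\ y^j\notin S\Big\}. \tag{3}
$$

For a locally Lipschitz $G:\mathbb R^n\to\mathbb R^n$, the *C-subdifferential* $\partial_CG(x)$ consists of the matrices whose $i$th row, transposed, lies in $\partial G_i(x)$ for every $i$.

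**Definition 2.1.** $F$ is a *uniform $P$-function* with modulus $\mu>0$ if, for all $x,y\in\mathbb R^n$,

$$
\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\mu\|x-y\|^2. \tag{4}
$$

We need two properties of $\phi$.

**Lemma 2.1.**

(a) *$\operatorname{sign}\phi(a,b)=-\operatorname{sign}\min\{a,b\}$.*

(b) *For each $\bar w\in\mathbb R^2$, as $w\to\bar w$ with $w\ne0$,*
$$\phi(w)-\phi(\bar w)-\phi'(w)(w-\bar w)=O(\|w-\bar w\|^r).$$

**Proof.** (a) If $a,b>0$, then $\|(a,b)\|_p<a+b$. If $\min\{a,b\}=0$, the two sides are equal. If $\min\{a,b\}<0$, then $a+b<\max\{a,b\}\le\|(a,b)\|_p$.

(b) For $\bar w=0$ the left side vanishes by Euler's identity $\phi(w)=\phi'(w)w$. Near $\bar w\ne0$, the partial derivatives $\operatorname{sign}(w_j)|w_j|^{p-1}\|w\|_p^{1-p}-1$ are Hölder continuous with exponent $r-1$, and the mean value theorem gives the claim. $\square$

## 3. The smoothing function and its properties

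Let $N$ be the $p$-norm on $\mathbb R^3$, which is continuously differentiable away from $0$. Put

$$
\psi(a,b,\varepsilon):=N(a,b,\varepsilon)-a-b,\qquad \psi(+\infty,b,\varepsilon):=-b. \tag{5}
$$

Then $\phi=\psi(\cdot,\cdot,0)$, and Lemma 2.1(a) remains true for $a=+\infty$. Define

$$
\begin{gathered}
g_i(s,t,\varepsilon):=\psi\big(s-l_i,\ \psi(u_i-s,-t,\varepsilon),\ \varepsilon\big),\\
\Psi_i(x,\varepsilon):=g_i(x_i,F_i(x),\varepsilon),\qquad \Phi(x):=\Psi(x,0).
\end{gathered} \tag{6}
$$

By the convention in (5), these are exactly the operators $\Psi_p$ and $\Phi_p$ of [8], for all four types of bounds.

We call the two triples at which $\psi$ is evaluated in (6) the *outer* and the *inner argument*. They cannot both be zero, because their first entries add up to $u_i-l_i>0$. In particular, neither is zero when $x$ lies outside the null set
$$S_i:=\{x\in\mathbb R^n: x_i=l_i\text{ or }x_i=u_i\}.$$

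Suppose that both arguments are nonzero. Let $(a_1,b_1)$ and $(a_2,b_2)$ be the values of $-(\partial_a\psi,\partial_b\psi)$ at the outer and the inner argument, respectively; for an infinite bound the pair is $(0,1)$. The chain rule gives

$$
-\partial_sg_i=a_1+b_1a_2,\qquad -\partial_tg_i=b_1b_2. \tag{7}
$$

Since $N$ is a norm, $\nabla N(w)^Tz\le N(z)$ for all $z$. Taking $z=\pm(1,0,0)$, $\pm(0,1,0)$ and $(1,1,0)$ shows that $a_j,b_j\in[0,2]$ and $a_j+b_j\ge2-2^{1/p}$. As $0<2-2^{1/p}<1$, it follows that

$$
\partial_sg_i\le0,\qquad \partial_tg_i\le0,\qquad c\le|\partial_sg_i|+|\partial_tg_i|\le10,\qquad\text{where } c:=(2-2^{1/p})^2. \tag{8}
$$

**Proposition 3.1.** *The zeros of $\Phi$ are the solutions of (1).*

**Proof.** Apply Lemma 2.1(a) twice. It shows that $\Phi_i(x)=0$ if and only if $\min\{x_i-l_i,\max\{x_i-u_i,F_i(x)\}\}=0$. This says that $l_i\le x_i\le u_i$ and that (1) holds for the index $i$. $\square$

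**Lemma 3.1.** *Let $\varepsilon\ge0$.*

(a) *$|g_i(s,t,\varepsilon)-g_i(s,t,0)|\le\varepsilon$. Consequently,*

$$
\|\Psi(x,\varepsilon)-\Phi(x)\|\le\sqrt n\,\varepsilon\quad\text{for all }x. \tag{9}
$$

(b) *The difference $|g_i(s,t,\varepsilon)-g_i(s',t',\varepsilon)|$ is at most $10\max\{|s-s'|,|t-t'|\}$. If $(s-s')(t-t')\ge0$, it is at least $c\min\{|s-s'|,|t-t'|\}$.*

**Proof.** (a) We have $0\le\psi(a,b,\varepsilon)-\phi(a,b)\le\varepsilon$, which settles the case of an infinite bound. For finite bounds, put
$$a=s-l_i,\qquad h=\phi(u_i-s,-t),\qquad q=N(u_i-s,t,0),\qquad \delta=N(u_i-s,t,\varepsilon)-q\in[0,\varepsilon].$$
The quantity to be estimated is $D=\psi(a,h+\delta,\varepsilon)-\phi(a,h)$. Since $\phi(a,\cdot)$ is nonincreasing, $D\le\varepsilon$.

For the lower bound, note that $-h=(u_i-s)-t-q\le q$. The increment of the convex function $|\cdot|^p$ over $[-h-\delta,-h]$ is therefore at most its increment over $[q,q+\delta]$:
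$$|h|^p-|h+\delta|^p\le(q+\delta)^p-q^p=\varepsilon^p.$$
Hence $N(a,h+\delta,\varepsilon)\ge N(a,h,0)$, and $D\ge-\delta\ge-\varepsilon$.

(b) For $\varepsilon>0$, use (8) and the mean value theorem on the segment from $(s,t)$ to $(s',t')$. The case $\varepsilon=0$ follows by (a). $\square$

The constant in (9) improves the constant $\sqrt n\,(2^{1/p}+1)$ of [8, Proposition 3.2], and it is the one that matches the update rule (15) below. The next result is the only place where (4) is used.

**Proposition 3.2.** *Let $F$ be a uniform $P$-function.*

(a) *For every open ball $B$ there are $\lambda,\Lambda>0$ such that, for all $x,y\in B$ and all $\varepsilon\ge0$,*

$$
\lambda\|x-y\|\le\|\Psi(x,\varepsilon)-\Psi(y,\varepsilon)\|\le\Lambda\|x-y\|. \tag{10}
$$

*In particular, $\Phi$ has at most one zero, and*

$$
\|\Psi'(x,\varepsilon)d\|\ge\lambda\|d\|\qquad(x\in B,\ \varepsilon>0,\ d\in\mathbb R^n). \tag{11}
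$$

(b) *The set $\{x:\|\Phi(x)\|\le\gamma\}$ is bounded for each $\gamma>0$.*

**Proof.** (a) Let $L\ge1$ be a Lipschitz constant of $F$ on $B$. Lemma 3.1(b) gives the upper bound with $\Lambda=10\sqrt nL$. For $x\neq y$, take an index $i$ attaining the maximum in (4). The two factors there have the same sign, and each has absolute value at most $L\|x-y\|$. So each has absolute value at least $(\mu/L)\|x-y\|$, and Lemma 3.1(b) gives the lower bound with $\lambda=c\mu/L$. To get (11), set $y=x+\tau d$, divide by $\tau$ and let $\tau\downarrow0$.

(b) Let $\|\Phi(x)\|\le\gamma$, and put $R=(\gamma+\max_i|g_i(0,0,0)|)/c$. By Lemma 3.1(b) with $(s',t')=(0,0)$,
$$|x_i|>R\ \Longrightarrow\ \operatorname{sign}(x_i)F_i(x)\le R.$$
Let $y$ be the projection of $x$ onto $Q=[-R,R]^n$. If $x\ne y$, an index attaining the maximum in (4) has $x_i\ne y_i$. Then $|x_i|>R$, and $x_i-y_i$ has the sign of $x_i$. Thus
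$$\mu\|x-y\|^2\le|x_i-y_i|\,(R+|F_i(y)|),$$
so $x$ lies within distance $(R+\max_Q\|F\|)/\mu$ of $Q$. $\square$

We turn to the Jacobian consistency property.

**Proposition 3.3.** *For each $x$, the matrix $\Psi'(x,\varepsilon)$ converges to an element of $\partial_C\Phi(x)$ as $\varepsilon\downarrow0$.*

**Proof.** Fix $i$. By (7), wherever both arguments are nonzero,

$$
\nabla\Psi_i(y,\varepsilon)=-(a_1+b_1a_2)e_i-b_1b_2\nabla F_i(y). \tag{12}
$$

If both are nonzero at $(x,0)$, then $\Psi_i$ is continuously differentiable near $(x,0)$, and $\nabla\Psi_i(x,\varepsilon)\to\nabla\Phi_i(x)$.

Otherwise exactly one argument, say $w(y,\varepsilon)$, vanishes at $(x,0)$. The expression (12) is affine in the pair $(a_j,b_j)$ belonging to $w$, and all its other ingredients are continuous at $(x,0)$. The map $w$ is continuously differentiable near $(x,0)$, and its first two entries are even in $\varepsilon$. Hence
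$$w(x,\varepsilon)=\varepsilon(0,0,1)+o(\varepsilon),\qquad w(x+\tau e_i,0)=\tau z+o(\tau),$$
for some $z\in\mathbb R^3$ with $|z_1|=1$.

Away from $0$, the gradient $\nabla N$ is continuous, odd and invariant under positive scaling. So the pair $(a_j,b_j)=(1,1)-(\partial_aN,\partial_bN)(w)$ tends to $(1,1)$ along $(x,\varepsilon)$ as $\varepsilon\downarrow0$. Along $(x\pm\tau e_i,0)$, as $\tau\downarrow0$, it tends to $(1,1)\mp(\partial_aN,\partial_bN)(z)$. Therefore
$$\lim_{\varepsilon\downarrow0}\nabla\Psi_i(x,\varepsilon)=\tfrac12\lim_{\tau\downarrow0}\nabla\Phi_i(x+\tau e_i)+\tfrac12\lim_{\tau\downarrow0}\nabla\Phi_i(x-\tau e_i),$$
which lies in $\partial\Phi_i(x)$ by (3) with $S=S_i$. $\square$

**Proposition 3.4.** *Fix $x^*\in\mathbb R^n$. As $x\to x^*$, uniformly over $V\in\partial_C\Phi(x)$,*
$$\Phi(x)-\Phi(x^*)-V(x-x^*)=o(\|x-x^*\|).$$
*If $F'$ is Lipschitz near $x^*$, the left side is $O(\|x-x^*\|^r)$.*

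**Proof.** Fix $i$, and first let $x\notin S_i$. Let $E_1$ and $E_2$ be the remainders in Lemma 2.1(b) for the outer and the inner copy of $\phi$, with $w$ and $\bar w$ their arguments at $x$ and at $x^*$. For an infinite bound the remainder is zero. The finite arguments are locally Lipschitz in $x$, so $E_1,E_2=O(\|x-x^*\|^r)$. Put $E_3=F_i(x)-F_i(x^*)-F_i'(x)(x-x^*)$. Substituting these three expansions into one another and using (12), we obtain
$$\Phi_i(x)-\Phi_i(x^*)-\nabla\Phi_i(x)^T(x-x^*)=E_1-b_1E_2-b_1b_2E_3.$$
Here $b_1,b_2\in[0,2]$. Moreover $E_3=o(\|x-x^*\|)$, and $E_3=O(\|x-x^*\|^2)$ if $F'$ is Lipschitz near $x^*$. This proves both bounds for the $i$th component when $x\notin S_i$. The bounds are preserved under limits and convex combinations of gradients. By (3), they hold for all $x$ near $x^*$ and all elements of $\partial\Phi_i(x)$. $\square$

## 4. Smoothing algorithm and convergence results

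Write $H(x,\varepsilon):=\frac12\|\Psi(x,\varepsilon)\|^2$. The following is Algorithm 4.1 of [8], with the derivative sign missing from its Newton equation restored. We leave $\varepsilon_0$ free; the value printed in [8] is $\alpha/(2\sqrt n)$.

**Algorithm 4.1.**

**(S.0)** Take $\rho,\alpha,\eta\in(0,1)$, $\nu>0$, $0<\sigma<(1-\alpha)/2$, $\varepsilon_0>0$, and a point $x^0$ with $\beta_0:=\|\Phi(x^0)\|>0$. Put $k=0$.

**(S.1)** Compute $d^k$ from $\Psi'(x^k,\varepsilon_k)d^k=-\Phi(x^k)$.

**(S.2)** Put $x^{k+1}=x^k+\tau_kd^k$, where $\tau_k$ is the largest $\tau\in\{1,\rho,\rho^2,\dots\}$ with

$$
H(x^k+\tau d^k,\varepsilon_k)-H(x^k,\varepsilon_k)\le-\sigma\tau\|\Phi(x^k)\|^2. \tag{13}
$$

**(S.3)** Stop if $\Phi(x^{k+1})=0$. Otherwise test whether

$$
\|\Phi(x^{k+1})\|\le\max\big\{\eta\beta_k,\ \alpha^{-1}\|\Phi(x^{k+1})-\Psi(x^{k+1},\varepsilon_k)\|\big\}. \tag{14}
$$

If (14) fails, keep $\beta_{k+1}=\beta_k$ and $\varepsilon_{k+1}=\varepsilon_k$. If it holds, put $\beta_{k+1}=\|\Phi(x^{k+1})\|$ and take any $\varepsilon_{k+1}$ with

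$$
0<\varepsilon_{k+1}\le\min\Big\{\frac{\alpha\beta_{k+1}}{2\sqrt n},\ \frac{\varepsilon_k}{2}\Big\}, \tag{15}
$$

$$
\operatorname{dist}\big(\Psi'(x^{k+1},\varepsilon_{k+1}),\ \partial_C\Phi(x^{k+1})\big)\le\nu\beta_{k+1}. \tag{16}
$$

**(S.4)** Increase $k$ by one and return to (S.1).

**Theorem 4.1.** *Let $p>1$, and let $F$ be a continuously differentiable uniform $P$-function. Then (1) has exactly one solution $x^*$, every system in (S.1) is uniquely solvable, and the following hold.*

(a) *The first line search ($k=0$) terminates if $\sqrt n\,\varepsilon_0\le\alpha\|\Phi(x^0)\|$.*

(b) *For any $x^0$ and $\varepsilon_0$ for which the first line search terminates, Algorithm 4.1 is well defined. It either stops at $x^*$ or generates a sequence $x^k\to x^*$ with $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.*

(c) *If, in addition, $F'$ is Lipschitz near $x^*$, this sequence satisfies*
$$\|x^{k+1}-x^*\|=O\big(\|x^k-x^*\|^{\min\{p,2\}}\big).$$
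*In particular, the convergence is quadratic for $p\ge2$.*

**Proof.** Uniqueness follows from Propositions 3.1 and 3.2(a). Existence will follow by applying the argument below to any run as in (a). Let $K$ be the set of indices $k+1$ for which (14) holds. By (9) and (15),

$$
\|\Phi(x^k)\|=\beta_k\quad\text{and}\quad\|\Psi(x,\varepsilon_k)-\Phi(x)\|\le\tfrac\alpha2\beta_k\qquad(k\in K,\ x\in\mathbb R^n). \tag{17}
$$

*Step 1: The algorithm is well defined.* By (11), the matrix in (S.1) is nonsingular. By Proposition 3.3, every sufficiently small $\varepsilon_{k+1}>0$ satisfies (15) and (16). For the line search, consider the inequality
$$\|\Psi(x^k,\varepsilon_k)-\Phi(x^k)\|\le\alpha\|\Phi(x^k)\|.$$
It holds for $k\in K$ by (17), and for every other $k\ge1$ because (14) has just failed. Under the hypothesis of (a), it also holds for $k=0$ by (9). It implies

$$
H'(x^k,\varepsilon_k)d^k=-\Psi(x^k,\varepsilon_k)^T\Phi(x^k)\le-(1-\alpha)\|\Phi(x^k)\|^2. \tag{18}
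$$

Since $\sigma<1-\alpha$, all small $\tau>0$ satisfy (13). This proves (a) and the first assertion of (b). If the algorithm stops, it has found a solution, so assume from now on that it does not.

*Step 2: $K$ is infinite.* Otherwise there are $\varepsilon,\beta>0$ such that $\varepsilon_k=\varepsilon$, $\beta_k=\beta$ and $\|\Phi(x^k)\|>\eta\beta$ for all large $k$. For these $k$ the values $H(x^k,\varepsilon)$ decrease, so $\{\Phi(x^k)\}$ is bounded by (9). Then $\{x^k\}$ is bounded by Proposition 3.2(b), and $\{d^k\}$ is bounded by (11). As $H'(\cdot,\varepsilon)$ is uniformly continuous on bounded sets, (18) gives
$$H(x^k+\tau d^k,\varepsilon)-H(x^k,\varepsilon)+\sigma\tau\|\Phi(x^k)\|^2\le-(1-\alpha-\sigma)\eta^2\beta^2\tau+o(\tau),$$
uniformly in large $k$. So the steps $\tau_k$ are bounded away from zero. By (13), $H(x^k,\varepsilon)\to-\infty$, which is impossible.

*Step 3: Convergence along $K$.* For consecutive elements $j<k$ of $K$, we have $\beta_{k-1}=\beta_j$ and $\varepsilon_{k-1}=\varepsilon_j$. Thus (14) and (17) give $\beta_k\le\max\{\eta,\frac12\}\beta_j$, and $\Phi(x^k)\to0$ along $K$. By Proposition 3.2(b), $\{x^k\}_{k\in K}$ is bounded. It therefore has an accumulation point $x^*$, and $\Phi(x^*)=0$. Fix an open ball $B$ containing $x^*$ and this subsequence, and write $z^k=x^k-x^*$. By (10),

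$$
\lambda\|z^k\|\le\beta_k\le\Lambda\|z^k\|\qquad(k\in K). \tag{19}
$$

Hence $z^k\to0$ along $K$.

*Step 4: The rate.* Let $k\to\infty$ in $K$, and put $J_k=\Psi'(x^k,\varepsilon_k)$. By (16), some $V_k\in\partial_C\Phi(x^k)$ satisfies $\|J_k-V_k\|\le\nu\beta_k$. From (11), (19) and Proposition 3.4,

$$
\lambda\|z^k+d^k\|\le\|J_kz^k-\Phi(x^k)\|\le\nu\Lambda\|z^k\|^2+\|V_kz^k-\Phi(x^k)\|=o(\|z^k\|). \tag{20}
$$

In particular $x^k+d^k\in B$ for large $k\in K$, and (10) and (19) give $\|\Phi(x^k+d^k)\|=o(\beta_k)$. By (17),
$$
\begin{aligned}
H(x^k+d^k,\varepsilon_k)-H(x^k,\varepsilon_k)&\le\tfrac12\Big[\big(\tfrac\alpha2+o(1)\big)^2-\big(1-\tfrac\alpha2\big)^2\Big]\beta_k^2\\
&=-\Big[\tfrac{1-\alpha}2+o(1)\Big]\beta_k^2 .
\end{aligned}
$$
Since $\sigma<(1-\alpha)/2$, every large $k\in K$ has $\tau_k=1$ and $\|\Phi(x^{k+1})\|\le\eta\beta_k$, so that $k+1\in K$. By induction, all large $k$ belong to $K$ and satisfy $z^{k+1}=z^k+d^k$. Now Step 3 and (20) prove (b). If $F'$ is Lipschitz near $x^*$, Proposition 3.4 improves the bound in (20) to $O(\|z^k\|^r)$, which proves (c). $\square$

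**Remark 4.1.** The condition in (a) holds at every starting point if $\varepsilon_0=\alpha\beta_0/(2\sqrt n)$. For the value printed in [8], it holds whenever $\beta_0\ge\frac12$.

## 5. Counterexamples

Both examples use the problem
$$n=1,\qquad l=0,\qquad u=+\infty,\qquad F(x)=x+1.$$
Here (4) holds with $\mu=1$, the derivative $F'$ is constant, $x^*=0$, and $\Psi(x,\varepsilon)=\psi(x,1+x,\varepsilon)$. By (8), $\Psi'(x,\varepsilon)<0$ for all $x$ and all $\varepsilon\ge0$.

**Example 5.1** (*The first line search can fail*). Let $p>1$, and take $\varepsilon_0=\alpha/2$ as printed in [8]. Since $\Psi(0,\varepsilon_0)>0$, every small $x^0>0$ satisfies $\Phi(x^0)<0<\Psi(x^0,\varepsilon_0)$. Then $d^0<0$, and
$$\Psi(x^0+\tau d^0,\varepsilon_0)>\Psi(x^0,\varepsilon_0)>0\quad\text{for all }\tau>0.$$
No step satisfies (13).

**Example 5.2** (*The order $p$ cannot be improved for $1<p<2$*). For $-\frac12<x<0$ and $\varepsilon>0$, we have $\Psi(x,\varepsilon)\ge\Phi(x)>0$ and
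$$\Psi'(x,\varepsilon)=\frac{(1+x)^{p-1}-|x|^{p-1}}{N(x,1+x,\varepsilon)^{p-1}}-2\le\Phi'(x)<0.$$
A step of the algorithm from $x$ therefore moves to the right, but no further than $T(x):=x-\Phi(x)/\Phi'(x)$. Euler's identity gives $\Phi(x)=x\Phi'(x)+\partial_b\phi(x,1+x)$, so
$$T(x)=\frac{1-\big(1+|x/(1+x)|^p\big)^{-(p-1)/p}}{\Phi'(x)}<0.$$
Since $\Phi'(0)=-1$, we have $|T(x)|/|x|^p\to(p-1)/p$ as $x\uparrow0$.

Now take any $x^0\in(-\frac12,0)$ and any $\varepsilon_0>0$. The first line search terminates, because
$$H'(x^0,\varepsilon_0)d^0=-\Psi(x^0,\varepsilon_0)\Phi(x^0)\le-\Phi(x^0)^2.$$
By induction, $x^k<x^{k+1}\le T(x^k)<0$ for all $k$. The sequence is thus infinite, it tends to $0$ by Theorem 4.1, and
$$\liminf_{k\to\infty}\frac{|x^{k+1}|}{|x^k|^p}\ge\frac{p-1}{p}.$$
For $1<p<2$ this gives $|x^{k+1}|/|x^k|^2\to\infty$, for every admissible choice of the parameters.

The quadratic rate claimed in [8] relies on its Lemma 2.2(a), which asserts that $\phi$ is strongly semismooth for all $p>1$. This fails for $p<2$. At $\bar w=(0,1)$ and $w=(a,1)$, the remainder in our Lemma 2.1(b) equals $(1+|a|^p)^{-(p-1)/p}-1$, which is not $O(a^2)$.

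## 6. Conclusions

For a continuously differentiable uniform $P$-function, the convergence of the method in [8] follows from the smoothing bound (9), the estimates in Proposition 3.2, and the homogeneity, symmetry and smoothness of the $p$-norm. Once the first line search terminates, which a suitably scaled $\varepsilon_0$ guarantees, the method converges superlinearly. If $F'$ is Lipschitz near the solution, the order is at least $2$ for $p\ge2$ and at least $p$ for $1<p<2$. The latter exponent cannot be improved in general.
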